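\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\reg}{reg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Trajectories of tame generalized equations]{Solution trajectories of tame generalized equations under metric regularity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized equation $p(t)\in f(z)+F(z)$ when the input signal $p$ is merely continuous and $f+F$ is metrically regular, but not strongly so. Suppose that $f$ is $C^1$ and $F$ is semialgebraic or, more generally, definable in an o-minimal structure. We prove that, locally, every input has a solution trajectory whose oscillation on each time interval is at most a constant times that of the input. The trajectory therefore inherits every modulus of continuity of the input, and it can be chosen in a causal and rate-independent way. This property characterizes metric regularity. Without definability the situation is opposite: an injective input has a continuous trajectory for every map with a Lipschitz compact-valued inverse if and only if it has finite length.
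\end{abstract}

\maketitle

\section{Introduction}

Our subject is the inclusion
\begin{equation}\label{GE}
p(t)\in\Phi(z):=f(z)+F(z),\qquad t\in[0,1],
\end{equation}
in which $f:\R^n\to\R^m$ is continuously differentiable, $F:\R^n\rightrightarrows\R^m$ has closed graph, and the \emph{input signal} $p$ is continuous. A \emph{solution trajectory} is a function $z(\cdot)$ with $p(t)\in\Phi(z(t))$ for all $t$. In a circuit, $p$ collects the sources, $z$ the unknown currents and voltages, and $F$ the characteristics of diodes and similar devices.

For $m=n$, Mehrabinezhad, Pini and Uderzo \cite{MPU} proved that an isolated trajectory along which $\Phi$ is \emph{strongly} metrically regular is continuous when $p$ is, is Lipschitz when $p$ is, and survives small perturbations of $p$. Their work continues \cite{DKRV}; see also \cite{CDKV,CPR} for regularity along trajectories.

Two features of \cite{MPU} prompt our question. The input there need only be continuous, so noisy signals of infinite length are allowed. And the characteristics in the worked examples are piecewise rational, a fact that the theorems do not use. Under strong regularity neither feature matters, because the state is locally a Lipschitz function of the input. We ask what happens when $\Phi$ is only metrically regular, so that solutions are stable but need not be locally unique. \emph{Is there still a trajectory as regular as the input?}

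The earlier results known to us cover two situations.
\begin{enumerate}
\item[1.] \textbf{Inputs of finite length.} One samples the input and always moves to a nearest solution. The state then travels at most a constant times the length of the input. This is the idea behind the selection theorems of Hermes \cite{He} and Chistyakov \cite{Ch}. They do not extend to set-valued maps that are only H\"older continuous in time \cite{CG}.
\item[2.] \textbf{Special solution sets.} If $\Phi^{-1}$ is locally convex-valued, it has a continuous local selection, and this persists under small Lipschitz perturbations of $\Phi$ (Dontchev \cite{Do}). For affine values in the definable setting, see \cite{PR}. Continuous paths can also be lifted when the fibres are equi-locally path connected (Michael \cite{Mi}), and through open maps of compacta with totally disconnected fibres (Floyd \cite{Fl}). Koll\'ar \cite{Ko} studies path lifting for complex algebraic morphisms and points out the difficulties caused there by fibres of positive dimension.
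\end{enumerate}
These results leave out the combination of an input of infinite length with general nonconvex solution sets. The obstacle is drift. Each small loop of the input may displace the state along its solution set, and infinitely many such displacements need not have a small sum.

We show that the second feature, tameness, decides the question. If $F$ is definable and $\Phi$ is metrically regular with modulus less than $\kappa$, then locally every continuous input has a trajectory with
\[
\operatorname{diam} z(I)\le C\kappa\,\operatorname{diam} p(I)\qquad\text{for every interval } I\subset[0,1],
\]
where $C$ depends only on $F$ (Theorem \ref{main}). To our knowledge, even the existence of a continuous trajectory is new in this generality. Without definability, \emph{every} injective input of infinite length fails to have a continuous trajectory for some metrically regular map (Theorem \ref{wild}).

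The drift is removed by freezing a coordinate of the state, that is, by treating it as one more input and holding it constant. Adding constraints for this purpose is familiar in robotics from the extended Jacobian method \cite{Ba}. Here we always freeze the coordinate that can stay frozen on the largest ball, and we do so recursively. Where no coordinate can stay frozen for long, an estimate of Sard type shows that there is no room to drift.

Section \ref{prelim} fixes the notation. Section \ref{static} contains three lemmas in which time plays no role. Section \ref{time} treats sampled inputs, then continuous inputs, and finally the role of the assumptions.

\section{Preliminaries}\label{prelim}

Every space $\R^k$ carries the \emph{maximum norm} $|\cdot|$, and $\B_r(w)$ is the closed ball in this norm. The Euclidean norm $\|\cdot\|$ appears only in examples. We put $d(w,\emptyset)=+\infty$. For a function or sequence $v$ and a set $I$ of times or indices,
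\[
\osc_I v:=\sup\{|v(s)-v(t)| : s,t\in I\}.
\]

A map $\Phi$ with closed graph is \emph{metrically regular} at $\bar z$ for $\bar p\in\Phi(\bar z)$ if, for some $\kappa>0$,
\begin{equation}\label{MR}
d(z,\Phi^{-1}(y))\le\kappa\, d(y,\Phi(z))
\end{equation}
for all $(z,y)$ near $(\bar z,\bar p)$. The infimum of such $\kappa$ is $\reg(\Phi;\bar z|\bar p)$. Metric regularity is equivalent, with the same modulus, to the \emph{Aubin property} of the inverse: $d(z,\Phi^{-1}(y'))\le\kappa|y'-y|$ for $y,y'$ near $\bar p$ and $z\in\Phi^{-1}(y)$ near $\bar z$ \cite[Section 3E]{DR}. By the Lyusternik--Graves theorem \cite[Section 3F]{DR}, if $g$ is $C^1$ and $\nabla g(\bar z)=0$, then
\begin{equation}\label{LG}
\reg\big(\Phi-g;\bar z\,|\,\bar p-g(\bar z)\big)=\reg(\Phi;\bar z|\bar p).
\end{equation}

The word \emph{definable} refers to a fixed o-minimal expansion of the real field. The reader may replace it by ``semialgebraic''. A map is definable if its graph is. We use the following facts \cite[Chapters 1, 3, 6 and 7]{vdD}.
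\begin{enumerate}
\item[(O1)] A set described by a first-order formula in terms of definable sets is definable. A definable set-valued map has a definable selection on its domain.
\item[(O2)] Let $D\subset\R^l\times\R$ and $\gamma:D\to\R^N$ be definable. There is an integer $\nu$ such that every section $D_\theta=\{s:(\theta,s)\in D\}$ is a union of at most $\nu$ points and open intervals, and on each of these intervals $\gamma(\theta,\cdot)$ is $C^1$ with monotone coordinates.
\end{enumerate}
Fact (O2) combines the $C^1$ monotonicity theorem with uniform finiteness.

Until the end of Subsection \ref{cont} we assume:
\begin{enumerate}
\item[(A1)] $f:\R^n\to\R^m$ is of class $C^1$;
\item[(A2)] the graph of $F:\R^n\rightrightarrows\R^m$ is closed and definable.
\end{enumerate}
Neither $f$ nor $p$ is assumed to be definable.

\section{Static case}\label{static}

We shall treat input coordinates and state coordinates alike. Put $N=m+n$. For a matrix $A\in\R^{m\times n}$ and a number $\kappa>0$, consider the closed set
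\begin{equation}\label{Gamma}
\Gamma:=\{(\kappa y,z) : y\in Az+F(z)\}\subset\R^N .
\end{equation}
The constants in this section and in Subsection \ref{sampled} will not depend on $A$ or $\kappa$.

Coordinates are written as superscripts. For a nonempty set $J\subset\{1,\dots,N\}$, let $w^J=(w^i)_{i\in J}$ and
\[
\Gamma^J(u):=\{w\in\Gamma : w^J=u\}.
\]
Given $\lambda\ge1$, call a point $w\in\Gamma$ \emph{$(J,\lambda)$-regular} if
\begin{equation}\label{Jreg}
d(w,\Gamma^J(u))\le\lambda|u-w^J|
\end{equation}
for all $u$ sufficiently close to $w^J$. We say that $\Gamma$ is $(J,\lambda)$-regular \emph{on} a set $W$ if every point of $\Gamma\cap W$ is $(J,\lambda)$-regular.

\begin{lem}[\textbf{Range of the Regularity Estimate}]\label{range}
Let $w\in\Gamma$, and let $\Gamma$ be $(J,\lambda)$-regular on $\B_r(w)$. Then \eqref{Jreg} holds whenever $\lambda|u-w^J|\le r$.
\end{lem}

\begin{proof}
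Put $u_t=w^J+t(u-w^J)$. Since $\Gamma$ is closed, so is
\[
T=\{t\in[0,1] : d(w,\Gamma^J(u_t))\le\lambda t|u-w^J|\},
\]
and $0\in T$. Let $t=\max T$. A point of $\Gamma^J(u_t)$ nearest to $w$ lies in $\B_r(w)$, so it is $(J,\lambda)$-regular. If $t<1$, the triangle inequality then gives $t+h\in T$ for small $h>0$. Hence $t=1$.
\end{proof}

Next we decide when a further coordinate can be prescribed. Let $i\notin J$ and $0<\eps\le1$. Call $w\in\Gamma$ \emph{$i$-free} if, for each sign $\sigma=\pm1$, there are points $w'\in\Gamma$ arbitrarily close to $w$ such that
\begin{equation}\label{free}
\sigma(w'-w)^i>\eps|w'-w|+\lambda|(w'-w)^J| .
\end{equation}
Let $K_i=K_i(J,\lambda,\eps)$ be the set of points of $\Gamma$ that are not $i$-free. The second half of the next proof is the usual variational argument behind slope criteria for regularity; see \cite{Io1}.

\begin{lem}[\textbf{Prescribing One More Coordinate}]\label{more}
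Let $w\in\Gamma$ have an open neighborhood $W$ such that $\Gamma$ is $(J,\lambda)$-regular on $W$ and $W\cap K_i=\emptyset$. Then $w$ is $(J\cup\{i\},5\lambda/\eps)$-regular.
\end{lem}

\begin{proof}
We first show that for $a\in\Gamma\cap W$ and $\sigma=\pm1$ there are points $a''\in\Gamma^J(a^J)$, arbitrarily close to $a$, with
\begin{equation}\label{slide}
\sigma(a''-a)^i>\tfrac{\eps}{2}|a''-a| .
\end{equation}
Take $a'\in\Gamma$ such that \eqref{free} holds for the pair $a,a'$. If $a'$ is close enough to $a$, Lemma \ref{range} applies at $a'$ and gives $a''\in\Gamma^J(a^J)$ with $|a''-a'|\le\lambda|(a'-a)^J|$. By \eqref{free}, $\sigma(a''-a)^i>\eps|a'-a|$. Also by \eqref{free}, $\lambda|(a'-a)^J|<|a'-a|$, so that $|a''-a|\le2|a'-a|$. This proves \eqref{slide}.

Now let $(u,s)\in\R^J\times\R$ be at a small distance $h$ from $(w^J,w^i)$. Choose $b\in\Gamma^J(u)$ with $|b-w|\le\lambda h$. Let $a$ minimize the coercive function
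\[
\psi(x)=|x^i-s|+\tfrac{\eps}{2}|x-b|
\]
over the closed set $\Gamma^J(u)$. Since $\psi(a)\le\psi(b)\le(1+\lambda)h$, we have $|a-b|\le4\lambda h/\eps$ and $|a-w|\le5\lambda h/\eps$. In particular $a\in W$ when $h$ is small.

Suppose $a^i\ne s$. Apply \eqref{slide} with $\sigma$ the sign of $s-a^i$ and with $|a''-a|<|s-a^i|$. Then $\psi(a'')<\psi(a)$, which is impossible. So $a^J=u$ and $a^i=s$, as required.
\end{proof}

The next lemma is the only place where definability is used. It is a variant of Yomdin's bound on near-critical values \cite{Yo}; compare also Ioffe's Sard theorem for tame set-valued maps \cite{Io2}. What matters for us is that it covers at once all the fibres over a ball of inputs.

\begin{lem}[\textbf{Values at Non-free Points}]\label{sard}
There is an integer $\nu\ge1$, depending only on $F$, with the following property. For all $A,\kappa,J,i,\lambda,\eps$ as above, all $c\in\R^N$ and all $r,\delta>0$, the set
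\[
\{w^i : w\in K_i,\ |w-c|\le r,\ |(w-c)^J|\le\delta\}
\]
is a union of at most $\nu$ points and intervals, each of length at most $2N(\eps r+\lambda\delta)$.
\end{lem}

\begin{proof}
There are finitely many pairs $(J,i)$, so we may fix one. Put $\theta=(A,\kappa,\lambda,\eps,c,r,\delta)$, and let $D_\theta$ be the set in the statement. The conditions
\[
w\in K_i,\qquad |w-c|\le r,\qquad |(w-c)^J|\le\delta,\qquad w^i=s
\]
describe a definable set of triples $(\theta,s,w)$. By (O1) there is a definable map $\gamma$ such that $w=\gamma(\theta,s)$ satisfies them for each $s\in D_\theta$. Take $\nu$ from (O2).

Fix $\theta$, write $\gamma$ for $\gamma(\theta,\cdot)$, and let $T$ be one of the intervals given by (O2). We claim that
\begin{equation}\label{speed}
1\le\eps|\dot\gamma(s)|+\lambda|\dot\gamma^J(s)|\qquad(s\in T).
\end{equation}
Indeed, $\gamma^i(s)=s$ on $T$. If \eqref{speed} failed at $s$, then $w=\gamma(s)$ and $w'=\gamma(s+\sigma h)$ would satisfy \eqref{free} for both signs and all small $h>0$. This would contradict $\gamma(s)\in K_i$.

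Each coordinate of $\gamma$ is monotone on $T$. Its total variation is therefore at most $2r$, and at most $2\delta$ if its index belongs to $J$. Integrating \eqref{speed} over $T$ gives the bound on the length.
\end{proof}

Since $\nu$ does not depend on $\eps$, we may fix, for the rest of the paper,
\[
\eps:=\frac1{4N\nu}.
\]
The constant in Lemma \ref{more} then equals $20N\nu\lambda$.

\section{Time-varying case}\label{time}

\subsection{Sampled Input Signals}\label{sampled}

In this subsection all intervals of indices are intervals of integers. A \emph{$J$-rule} is a deterministic procedure that starts from a point $w_0\in\Gamma$ and reads $u_1,u_2,\ldots\in\R^J$ one at a time. After reading $u_l$ it either returns a point $w_l\in\Gamma^J(u_l)$ or stops for good. Thus $w_l$ depends only on $w_0,u_1,\dots,u_l$. We always put $u_0=w_0^J$. Define
\[
M_0(\lambda):=\lambda,\qquad M_j(\lambda):=60N\nu\lambda\,M_{j-1}(20N\nu\lambda),
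\]
and note that $M_j(\lambda)\ge\lambda$.

\begin{prop}[\textbf{A Rule without Drift}]\label{rule}
Let $J\ne\emptyset$, $\lambda\ge1$ and $M=M_{N-\#J}(\lambda)$. There is a $J$-rule with the following property. Let $w_0,u_1,\dots,u_k$ be given, put $\Delta=\osc_{[0,k]}u$, and assume that $\Gamma$ is $(J,\lambda)$-regular on $\B_{M\Delta}(w_0)$. Then the rule returns $w_1,\dots,w_k$, and
\[
\osc_I w\le M\osc_I u\qquad\text{for every interval } I\subset[0,k].
\]
\end{prop}

\begin{proof}
We use induction on $j=N-\#J$, for all $\lambda$ at once. If $j=0$, the rule returns $w_l=u_l$ as long as this point belongs to $\Gamma$. Under the stated assumption it does, by Lemma \ref{range}.

Let $j\ge1$, and put
\[
\lambda'=20N\nu\lambda,\qquad L=M_{j-1}(\lambda'),\qquad M'=53N\nu\lambda L .
\]
Then $L\ge\lambda$ and $M\ge M'+6L$. For $i\notin J$, let $E_i$ be the set of points of $\Gamma$ that are not $(J\cup\{i\},\lambda')$-regular, and let
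\[
\rho(w):=\max_{i\notin J}d(w,E_i).
\]
The function $\rho$ is either $1$-Lipschitz or identically $+\infty$.

\smallskip
\emph{\textbf{STEP 1. The rule.}}
The indices are divided into consecutive \emph{stages}, the first of which begins at $0$. Suppose that a stage begins at $a$ and that $w_a$ is known. Let $i\notin J$ be the least index with $d(w_a,E_i)=\rho(w_a)$. The stage contains $a$ and all $l>a$ such that
\begin{equation}\label{stage}
L\osc_{[a,l]}u<\rho(w_a).
\end{equation}
For these $l$, the point $w_l$ is produced by the $(J\cup\{i\})$-rule associated with $\lambda'$, started at $w_a$ and fed with the inputs $(u_l,w_a^i)$. So the $i$-th coordinate is frozen during the stage.

At the first index $b>a$ for which \eqref{stage} fails, a new stage begins. We take for $w_b$ a point of $\Gamma^J(u_b)$ nearest to $w_{b-1}$, say the lexicographically least one. If $\Gamma^J(u_b)$ is empty, the rule stops.

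Under \eqref{stage}, the ball of radius $L\osc_{[a,l]}u$ about $w_a$ misses $E_i$. The inputs $(u_l,w_a^i)$ have the same oscillations as $u$. By the induction hypothesis, the inner rule does not stop, and
\begin{equation}\label{inside}
\osc_I w\le L\osc_I u\qquad\text{if the interval $I$ lies within one stage.}
\end{equation}

\smallskip
\emph{\textbf{STEP 2. Single steps.}}
We prove by induction on $l\le k$ that $w_1,\dots,w_l$ are returned and that
\begin{align}
|w_h-w_{h-1}|&\le L|u_h-u_{h-1}| &&(1\le h\le l),\label{step}\\
\osc_I w&\le M'\osc_I u &&(I\subset[0,l]\text{ an interval}).\label{goal}
\end{align}
There is nothing to prove for $l=0$. Assume the assertion for $l-1$, so that $|w_h-w_0|\le M'\Delta$ for $h<l$.

If no stage begins at $l$, then $w_l$ is returned by Step 1, and \eqref{step} follows from \eqref{inside}. If a stage begins at $l$, both facts follow from Lemma \ref{range}, because $\B_{\lambda\Delta}(w_{l-1})\subset\B_{M\Delta}(w_0)$. In either case $|w_h-w_0|\le(M'+L)\Delta$ for all $h\le l$. Hence
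\begin{equation}\label{room}
\Gamma\text{ is $(J,\lambda)$-regular on }\B_{5L\Delta}(w_h)\qquad(0\le h\le l).
\end{equation}

It remains to prove \eqref{goal}. Fix $I=[s,t]\subset[0,l]$, and put $\delta=\osc_I u$ and $D=\osc_I w$. If $\delta=0$, then $D=0$ by \eqref{step}. If at most one stage begins in $(s,t]$, then $D\le3L\delta$ by \eqref{inside} and \eqref{step}.

\smallskip
\emph{\textbf{STEP 3. Intervals containing a whole stage.}}
Suppose that $\delta>0$ and that the stages beginning in $(s,t]$ begin at $a_1<\dots<a_q$, with $q\ge2$. For $e<q$, inequality \eqref{stage} fails on $[a_e,a_{e+1}]\subset I$, so
\[
\rho(w_{a_e})\le L\delta\qquad(1\le e<q).
\]
By \eqref{inside} and \eqref{step}, every $w_h$ with $h\in I$ lies within $3L\delta$ of one of these points $w_{a_e}$. To see this, take $e=1$ if $h<a_1$, take $e=q-1$ if $h\ge a_q$, and otherwise take the stage containing $h$. Consequently
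\begin{equation}\label{small}
d(w_h,E_i)\le\rho(w_h)\le4L\delta\qquad\text{for all } h\in I \text{ and all } i\notin J .
\end{equation}

We may assume $D>\delta$. As we use the maximum norm, $D=\osc_I w^i$ for some $i\notin J$. Let $h\in I$. By \eqref{small}, the open ball of radius $5L\delta$ about $w_h$ contains a point of $E_i$. By \eqref{room} and Lemma \ref{more}, this ball must then contain a point $v_h\in K_i(J,\lambda,\eps)$. These points satisfy
\[
|v_h-w_s|\le D+5L\delta,\qquad |(v_h-w_s)^J|\le6L\delta .
\]

By \eqref{step}, each number between $\min_{h\in I}w_h^i$ and $\max_{h\in I}w_h^i$ is within $L\delta$ of some $w_h^i$, and hence within $6L\delta$ of some $v_h^i$. These numbers fill a segment of length $D$. Lemma \ref{sard}, applied with $c=w_s$, now yields
\[
D\le\nu\Big(2N\big(\eps(D+5L\delta)+6\lambda L\delta\big)+12L\delta\Big)
\le\tfrac12(D+5L\delta)+24N\nu\lambda L\delta .
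\]
Therefore $D\le5L\delta+48N\nu\lambda L\delta\le M'\delta$. This proves \eqref{goal} and completes both inductions.
\end{proof}

\subsection{Regularity of Solution Trajectories}\label{cont}

We can now prove the main result. The nonlinear part of $f$ will be fed back into the input with a delay of one sample, as in Tonelli's method for differential equations. This is possible because the rule does not look ahead.

\begin{thm}[\textbf{Trajectories as Regular as the Input}]\label{main}
Assume \textup{(A1)} and \textup{(A2)}. There is a constant $C$, depending only on $F$, for which the following holds. Let $\Phi=f+F$ be metrically regular at $\bar z$ for $\bar p$, and let $\kappa>\reg(\Phi;\bar z|\bar p)$. Then there are neighborhoods $U$ of $\bar z$ and $V$ of $\bar p$, and an operator $\mathcal H$, such that for every continuous $p:[0,1]\to V$ and every $z_0\in U\cap\Phi^{-1}(p(0))$:
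\begin{enumerate}
\item[(i)] $z=\mathcal H(z_0,p)$ is a continuous solution trajectory of \eqref{GE} with $z(0)=z_0$;
\item[(ii)] $\osc_I z\le C\kappa\osc_I p$ for every interval $I\subset[0,1]$;
\item[(iii)] $\mathcal H(z_0,p\circ\varphi)=\mathcal H(z_0,p)\circ\varphi$ for every continuous nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$.
\end{enumerate}
Conversely, let $(\bar z,\bar p)\in\gph\Phi$. If \textup{(i)} and \textup{(ii)} can be achieved for some $U$ and $V$, with some constant in place of $C\kappa$, then $\Phi$ is metrically regular at $\bar z$ for $\bar p$.
\end{thm}

Taking $\varphi(t)=\min\{t,\tau\}$ in (iii) shows that the trajectory up to time $\tau$ depends only on the input up to time $\tau$. Thus $\mathcal H$ is causal and rate independent, that is, a hysteresis operator in the sense of \cite{Vi}.

\begin{proof}
For the converse, take for $p$ the segment from $y$ to $y'$. This gives the Aubin property of $\Phi^{-1}$.

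For the direct statement, put $J=\{1,\dots,m\}$, $M=M_n(1)$ and $C=2M$.

\smallskip
\emph{\textbf{STEP 1. Linearization.}}
Let $A=\nabla f(\bar z)$, $g(z)=f(z)-Az$ and $\Psi(z)=Az+F(z)$. By \eqref{LG}, the map $\Psi$ satisfies \eqref{MR} near $(\bar z,\bar p-g(\bar z))$. Take $\Gamma$ as in \eqref{Gamma}, and put $\bar w=(\kappa(\bar p-g(\bar z)),\bar z)$. For $(\kappa y,z)\in\Gamma$ near $\bar w$ and $y'$ near $y$,
\[
d\big((\kappa y,z),\Gamma^J(\kappa y')\big)=\max\{\kappa|y'-y|,\ d(z,\Psi^{-1}(y'))\}=|\kappa y'-\kappa y| .
\]
So $\Gamma$ is $(J,1)$-regular on $\B_{2r}(\bar w)$ for some $r>0$. Decrease $r$ so that $g$ is Lipschitz on $\B_{2r}(\bar z)$ with constant $1/(2M\kappa)$. Then choose $U$ and $V$ so small that $2M\kappa\operatorname{diam}V\le r$ and
\[
(\kappa(y-g(z)),z)\in\B_r(\bar w)\qquad\text{for all }(z,y)\in U\times V .
\]
Fix the $J$-rule given by Proposition \ref{rule} for $\lambda=1$.

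\smallskip
\emph{\textbf{STEP 2. Sampling.}}
Let $\eta>0$. Put $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $|p(t)-p(t_k)|=\eta$, if there is one. By uniform continuity there are finitely many such times. Write $p_k=p(t_k)$, and set $p_k=p_0$ and $z_k=z_0$ for $k<0$. Put
\[
u_k=\kappa\big(p_k-g(z_{k-1})\big),\qquad w_0=(u_0,z_0)\in\Gamma\cap\B_r(\bar w).
\]
For $k\ge1$, let $w_k=(u_k,z_k)$ be the answer of the rule to $u_k$.

We check by induction that $z_k$ is defined and that $\osc_{[0,k]}(z_l)\le r$. If this holds for $k-1$, then $z_0,\dots,z_{k-1}\in\B_{2r}(\bar z)$, and
\[
M\osc_{[0,k]}(u_l)\le M\kappa\operatorname{diam}V+\tfrac12 r\le r .
\]
Since $\B_r(w_0)\subset\B_{2r}(\bar w)$, Proposition \ref{rule} applies and gives the assertion for $k$.

The same proposition gives, for each finite interval $I$ of indices, negative ones included,
\[
\osc_I(z_l)\le M\osc_I(u_l)\le M\kappa\osc_I(p_l)+\tfrac12\osc_{I-1}(z_l).
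\]
Consecutive samples differ by at most $\eta$, so $\osc_{I-j}(p_l)\le\osc_I(p_l)+j\eta$. Moreover $\osc_{I-j}(z_l)=0$ for large $j$. Iterating, we obtain
\begin{equation}\label{disc}
\osc_I(z_l)\le M\kappa\sum_{j\ge0}2^{-j}\big(\osc_I(p_l)+j\eta\big)=C\kappa\big(\osc_I(p_l)+\eta\big).
\end{equation}
In particular $|z_k-z_{k-1}|\le4M\kappa\eta$, and so $|g(z_k)-g(z_{k-1})|\le2\eta$. The relation $w_k\in\Gamma$ means that
\[
p_k+g(z_k)-g(z_{k-1})\in\Phi(z_k).
\]

Define $z^\eta(t)=z_k$, where $k$ is the largest index with $t_k\le t$. For this $k$ we have $|p(t)-p_k|\le\eta$. The last inclusion and \eqref{disc} therefore give, for $s\le t$,
\begin{equation}\label{approx}
d\big(p(t),\Phi(z^\eta(t))\big)\le3\eta,\qquad
|z^\eta(t)-z^\eta(s)|\le C\kappa\big(\osc_{[s,t]}p+2\eta\big).
\end{equation}

\smallskip
\emph{\textbf{STEP 3. Passage to the limit.}}
Fix a free ultrafilter $\mathcal U$ on the positive integers, the same for all $z_0$ and $p$. Since $z^\eta(t)\in\B_r(z_0)$, we may define
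\[
\mathcal H(z_0,p)(t):=\lim_{j\to\mathcal U}z^{1/j}(t).
\]
The graph of $\Phi$ is closed, so the first inequality in \eqref{approx} shows that this is a solution trajectory. It starts at $z_0$. The second inequality gives (ii), and hence continuity.

Let $\varphi$ be as in (iii). The sampling times of $p\circ\varphi$ are $s_k=\min\varphi^{-1}(t_k)$, for those $k$ with $t_k\le\varphi(1)$. The samples are again the $p_k$, and $s\ge s_k$ is equivalent to $\varphi(s)\ge t_k$. So the step function built from $p\circ\varphi$ is $z^\eta\circ\varphi$. Passing to the limit proves (iii).
\end{proof}

\begin{rem}\label{rems}
\textbf{(a)} The proof gives $C\le2(60N\nu)^{n(n+3)/2}$. For semialgebraic $F$, the coefficients of the defining polynomials can be added to the parameters in Lemma \ref{sard}. Then $C$ depends only on the dimensions and on the number and degrees of these polynomials.

\textbf{(b)} If $\Phi$ itself is definable and satisfies \eqref{MR} for all $(z,y)$, one can take $U=\R^n$ and $V=\R^m$. Indeed, with $f=0$ and $F=\Phi$ we have $g=0$, and $\Gamma$ is $(J,1)$-regular everywhere.

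\textbf{(c)} For a single input, \eqref{approx} and the Arzel\`a--Ascoli argument give (i) and (ii) along a subsequence. The ultrafilter is needed only for (iii). Example \ref{memory} shows that some such device is unavoidable.
\end{rem}

The next result is the counterpart, without strong regularity, of \cite[Proposition 4.4 and Corollary 4.6]{MPU}.

\begin{cor}[\textbf{Trajectories over the Whole Interval}]\label{global}
Assume \textup{(A1)} and \textup{(A2)}. Let $p:[0,1]\to\R^m$ be continuous, put $S(t)=\Phi^{-1}(p(t))$, and suppose that
\begin{enumerate}
\item[(i)] $\gph S$ is bounded;
\item[(ii)] $\Phi$ is metrically regular at $z$ for $p(t)$ whenever $z\in S(t)$.
\end{enumerate}
Then there is $\Lambda>0$ such that through each point of $\gph S$ there passes a solution trajectory on $[0,1]$ with $\osc_I z\le\Lambda\osc_I p$ for all intervals $I$.

In particular, if $p$ has the nondecreasing modulus of continuity $\omega$, then $z$ has the modulus $\Lambda\omega$. If $p$ has finite $q$-variation, so does $z$.
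\end{cor}

\begin{proof}
Cover the compact set $\{(z,p(t)) : z\in S(t)\}$ by the interiors of finitely many sets $U\times V$ from Theorem \ref{main}. Let $\kappa$ be the largest of the associated constants. By Lebesgue's covering lemma and uniform continuity, there is an integer $k$ with this property: for each $(t,z)\in\gph S$, one of these sets contains $(z,p(s))$ for all $s\in[0,1]$ with $|s-t|\le1/k$.

Starting from the given point, apply the theorem on successive intervals of length $1/k$, both forward and backward in time, shortening the last interval in each direction. There are at most $k+2$ pieces, so $\Lambda=(k+2)C\kappa$ works. The final assertions hold because $\osc_I p=|p(s)-p(t)|$ for some $s,t\in I$ when $I$ is compact.
\end{proof}

\begin{eg}
Let $m=n$ and $f(z)=Rz$, where $R$ is an invertible resistance matrix. Let $F$ describe a multiport element with tolerances or with several modes of operation. Suppose that $F$ is semialgebraic, has nonempty compact values, and is Lipschitz for the Hausdorff distance with a constant $\ell<1/|R^{-1}|$.

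Then $\Phi^{-1}(y)$ is the fixed point set of the set-valued contraction $x\mapsto R^{-1}(y-F(x))$. Nadler's iteration \cite{Na}, started at $z$, gives \eqref{MR} for all $(z,y)$ with $\kappa=|R^{-1}|/(1-\ell|R^{-1}|)$. The solution sets may be nonconvex and of positive dimension.

Let $p$ be an AC signal plus a Brownian path. By Remark \ref{rems}(b), almost surely each initial operating point is the start of a trajectory that is H\"older continuous with every exponent less than $1/2$.
\end{eg}

\subsection{The Role of the Assumptions}

We first show that without definability the classical hypothesis of finite length cannot be relaxed for any injective input. Call $\Sigma:\R^m\rightrightarrows\R^n$ \emph{admissible} if it has nonempty compact values and is Lipschitz for the Hausdorff distance. In that case $\Phi=\Sigma^{-1}$ has closed graph and satisfies \eqref{MR} for all $(z,y)$.

The proof adapts the classical example of a closed curve with a rotating gap \cite[Section 1.6]{AC}. The point is to make the gap depend on the input in a Lipschitz way.

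\begin{thm}[\textbf{Injective Inputs without Definability}]\label{wild}
Let $n\ge2$, and let $p:[0,1]\to\R^m$ be continuous and injective. The following are equivalent:
\begin{enumerate}
\item[(i)] $p$ has finite length;
\item[(ii)] for every admissible $\Sigma:\R^m\rightrightarrows\R^n$, the inclusion $p(t)\in\Sigma^{-1}(z)$ has a continuous solution trajectory.
\end{enumerate}
\end{thm}

\begin{proof}
A Lipschitz map from an interval to the nonempty compact subsets of $\R^n$ has a Lipschitz selection \cite{He}. After parametrizing $p$ by arc length, this shows that (i) implies (ii). Assume now that $p$ has infinite length.

\smallskip
\emph{\textbf{STEP 1. An unbounded phase.}}
By compactness, and after reversing time if necessary, there is $t_*>0$ such that $p$ has infinite length on $[s,t_*]$ for all $s<t_*$. By continuity we can choose $s_0<s_1<\cdots$ tending to $t_*$ such that the positive numbers $\ell_j=|p(s_{j+1})-p(s_j)|$ have infinite sum. Put $c_j=\frac13\sum_{h<j}\ell_h$ and
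\[
\alpha_j(y)=c_j+\min\Big\{\frac{\ell_j}3,\ \max\Big\{0,\ |y-p(s_j)|-\frac{\ell_j}3\Big\}\Big\}.
\]
This function is $1$-Lipschitz. It equals $c_j$ near $p(s_j)$ and $c_{j+1}$ near $p(s_{j+1})$.

Let $P_j=p([s_j,s_{j+1}])$. By injectivity, $P_j$ has positive distance from $\bigcup_{|h-j|\ge2}P_h$, and $P_j\cap P_{j+1}=\{p(s_{j+1})\}$. Let $W_j$ be the open $r_j$-neighborhood of $P_j$. We choose the radii $r_j\in(0,1]$ so small that
\[
W_h\cap W_j=\emptyset\quad\text{for }|h-j|\ge2,\qquad \alpha_j=\alpha_{j+1}=c_{j+1}\quad\text{on }W_j\cap W_{j+1}.
\]
This imposes only finitely many upper bounds on each $r_j$.

The $\alpha_j$ now define a locally $1$-Lipschitz function $\alpha$ on the bounded open set $W=\bigcup_jW_j$. Moreover $\alpha(p(t))\to\infty$ as $t\uparrow t_*$.

\smallskip
\emph{\textbf{STEP 2. The map.}}
Regard the unit circle $\mathbb T\subset\mathbb C$ as a subset of $\R^n$. Let $\beta(y)=\min\{1,d(y,\R^m\setminus W)\}$. Put $\Sigma(y)=\mathbb T$ for $y\notin W$, and
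\[
\Sigma(y)=\{e^{\ii\theta} : \alpha(y)+\beta(y)\le\theta\le\alpha(y)+2\pi-\beta(y)\}\qquad\text{for } y\in W .
\]
If the segment $[y,y']$ lies in $W$, the two bounds on $\theta$ change by at most $2|y-y'|$ between $y$ and $y'$. Otherwise $\beta(y)+\beta(y')\le|y-y'|$, while $\Sigma(y)$ and $\Sigma(y')$ are within Hausdorff distance $\beta(y)$ and $\beta(y')$ of $\mathbb T$. So $\Sigma$ is admissible, with constant $2$.

A continuous trajectory would have the form $e^{\ii\theta(t)}$, with $\theta$ continuous on $[0,1]$. On $[s_0,t_*)$, the continuous function $\theta(t)-\alpha(p(t))$ would avoid $2\pi\mathbb Z$ and yet tend to $-\infty$. This is impossible.
\end{proof}

The theorem applies, for instance, to a ramp in one source and a Brownian path in another. Each solution set in the proof is a circle or a circular arc. So in Theorem \ref{main} it would not suffice to assume that the individual solution sets are semialgebraic of bounded complexity.

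The next example shows that the linear rate in \eqref{MR} cannot be replaced by any H\"older rate, even for smooth inputs.

\begin{eg}
For a positive integer $q$ and $y\in\mathbb C$ with $\|y\|\le1$, let
\[
\Sigma_q(y)=\big\{\zeta\in\mathbb T : \big\|\,\|y\|\zeta-y\big\|\ge\|y\|^{q+1}\big\}.
\]
The graph is compact and semialgebraic, and $\Sigma_q(0)=\mathbb T$. For $y\ne0$, the set $\Sigma_q(y)$ is the circle with a gap of chordal radius $\|y\|^q$ about $y/\|y\|$.

Let $r=\|y\|\ge\|y'\|$ and $h=\|y-y'\|>0$. The size of the gaps bounds the Hausdorff distance between $\Sigma_q(y)$ and $\Sigma_q(y')$ by $r^q$. Comparing their centres and widths bounds it by $(2+2q)h/r$. Since $\min\{r^q,h/r\}\le h^{q/(q+1)}$, the map $\Sigma_q$ is H\"older continuous with exponent $q/(q+1)$, which is arbitrarily close to $1$.

Nevertheless, the $C^\infty$ input $p(t)=e^{(\ii-1)/t}$, $p(0)=0$, has no continuous trajectory $e^{\ii\theta(t)}$. Indeed, $\theta(t)-1/t$ would have to avoid $2\pi\mathbb Z$ on $(0,1]$.
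\end{eg}

We close with what is lost together with strong regularity.

\begin{eg}\label{memory}
\textbf{(a)} \emph{Memory is necessary.} Let $\Phi(re^{\ii\theta})=re^{2\ii\theta}$ on $\mathbb C$. This map is semialgebraic and its inverse is admissible, but the inverse has no continuous selection near $0$. So the state cannot be a continuous function of the present input.

\textbf{(b)} \emph{For the same map, no causal choice of continuous trajectories is Borel measurable in $p$.} Fix a small $c>0$. For $\xi=(\xi_k)_{k\ge0}$ with $\xi_k\in\{0,1\}$, let $p_\xi(0)=0$ and
\[
p_\xi(t)=ct\,e^{2\pi\ii\xi_k\log_2t}\qquad(2^{-k-1}\le t\le2^{-k}).
\]
A continuous trajectory has $z(2^{-k})=\sigma_kc2^{-k}$, where $\sigma_k=\pm1$ and $\sigma_k=(-1)^{\xi_k}\sigma_{k+1}$. By causality, $\sigma_{k+1}$ does not depend on $\xi_0,\dots,\xi_k$. Hence $\sigma_0(\xi)$ changes sign whenever a single $\xi_k$ is changed. If $\sigma_0$ were measurable, all its Walsh coefficients would vanish, although $|\sigma_0|=1$.

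\textbf{(c)} \emph{A prescribed trajectory need not survive a perturbation.} Let $f=0$ and $F(z)=\{-z,z\}$ on $\R$. The input $p(t)=|t-\frac12|$ has the trajectory $z(t)=t-\frac12$. For $\eta>0$, the only continuous trajectories of $p+\eta$ are $\pm(p+\eta)$, and neither is close to $z$. So strong regularity cannot be weakened to metric regularity in the perturbation result \cite[Theorem 4.11]{MPU}, even for semialgebraic data.
\end{eg}

\begin{thebibliography}{99}
\small

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential inclusions}, Springer, Berlin, 1984.

\bibitem{Ba} J. Baillieul, \emph{Kinematic programming alternatives for redundant manipulators}, Proc. IEEE Int. Conf. on Robotics and Automation, 1985, pp.~722--728.

\bibitem{Ch} V. V. Chistyakov, \emph{Selections of bounded variation}, J. Appl. Anal. \textbf{10} (2004), 1--82.

\bibitem{CG} V. V. Chistyakov and O. E. Galkin, \emph{On maps of bounded $p$-variation with $p>1$}, Positivity \textbf{2} (1998), 19--45.

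\bibitem{CDKV} R. Cibulka, A. L. Dontchev, M. I. Krastanov, and V. M. Veliov, \emph{Metrically regular differential generalized equations}, SIAM J. Control Optim. \textbf{56} (2018), 316--342.

\bibitem{CPR} R. Cibulka, J. Preininger, and T. Roubal, \emph{On uniform regularity and strong regularity}, Optimization \textbf{68} (2019), 549--577.

\bibitem{Do} A. L. Dontchev, \emph{An inverse function theorem for metrically regular mappings}, arXiv:math/0209222 (2002).

\bibitem{DKRV} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, \emph{An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities}, SIAM J. Control Optim. \textbf{51} (2013), 1823--1840.

\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit functions and solution mappings}, second ed., Springer, New York, 2014.

\bibitem{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, Cambridge, 1998.

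\bibitem{Fl} E. E. Floyd, \emph{Some characterizations of interior maps}, Ann. of Math. \textbf{51} (1950), 571--575.

\bibitem{He} H. Hermes, \emph{On continuous and measurable selections and the existence of solutions of generalized differential equations}, Proc. Amer. Math. Soc. \textbf{29} (1971), 535--542.

\bibitem{Io1} A. D. Ioffe, \emph{Metric regularity and subdifferential calculus}, Russian Math. Surveys \textbf{55} (2000), 501--558.

\bibitem{Io2} A. D. Ioffe, \emph{A Sard theorem for tame set-valued mappings}, J. Math. Anal. Appl. \textbf{335} (2007), 882--901.

\bibitem{Ko} J. Koll\'ar, \emph{Fundamental groups and path lifting for algebraic varieties}, arXiv:1906.11816 (2019).

\bibitem{MPU} I. Mehrabinezhad, R. Pini, and A. Uderzo, \emph{Existence and continuity of solution trajectories of generalized equations with application in electronics}, arXiv:1801.03116 (2018).

\bibitem{Mi} E. Michael, \emph{Continuous selections. II}, Ann. of Math. \textbf{64} (1956), 562--580.

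\bibitem{Na} S. B. Nadler, Jr., \emph{Multi-valued contraction mappings}, Pacific J. Math. \textbf{30} (1969), 475--488.

\bibitem{PR} A. Parusi\'nski and A. Rainer, \emph{Definable Lipschitz selections for affine-set valued maps}, arXiv:2306.09155 (2023).

\bibitem{Vi} A. Visintin, \emph{Differential models of hysteresis}, Springer, Berlin, 1994.

\bibitem{Yo} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann. \textbf{264} (1983), 495--515.

\end{thebibliography}

\end{document}
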